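# How many clusters does the Noble–Rajkowski score find in a single Gaussian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the maximiser of the Noble–Rajkowski score over all partitions of a Gaussian sample in $\mathbb R^d$. It consists of one giant cluster and of spurious clusters of sizes $k\le d-1$, whose numbers are of order $(\ln n)^{(d-1-k)/2}$. In the plane the number of spurious clusters is asymptotically Poisson with mean $e^{-2}$. We also prove that a fixed lower bound on the cluster size restores the correct answer if and only if it is at least $\lfloor (d+2)^2/8\rfloor$.

## 1 Introduction

Many criteria for choosing the number of clusters balance the log-determinants of the within cluster covariance matrices against the entropy of the cluster sizes. This form goes back to Symons (1981) and underlies cross-entropy clustering (Tabor and Spurek, 2014). A cluster of at most $d$ points in $\mathbb R^d$ makes such a criterion infinite. One remedy is to impose a minimal cluster size, at least $d+1$ (Gallegos and Ritter, 2010). Another was proposed by Noble and Rajkowski (2019), who derived the criterion from a Bayesian mixture and regularised it with the covariance matrix of the whole dataset. Their score has no parameters and is finite on all partitions.

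The existing theory mostly concerns clusters that hold a positive fraction of the data. Gallegos and Ritter (2013) prove consistency of related criteria with a bounded number of clusters. Rajkowski (2019) analyses the posterior mode in a Dirichlet process mixture with known covariance. Mozeika and Coolen (2018) study a mean-field limit and observe numerically that it fails when too many clusters are allowed. Miller and Harrison (2013) show that a Dirichlet process posterior overestimates the number of clusters in a Gaussian sample, but they consider draws from the posterior rather than an optimal partition.

In this article we ask what the Noble–Rajkowski score selects when the data come from one Gaussian distribution and all partitions compete. The answer is decided by differences of scores that vanish in the population limit. To our knowledge the question has not been studied.

### 1.1 Contribution and Results

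Fix $d$ and let $X_1,\dots,X_n$ be an independent sample from a nondegenerate Gaussian distribution on $\mathbb R^d$. For nonempty $I\subset[n]=\{1,\dots,n\}$ let $\bar X_I$ be the mean of $(X_i)_{i\in I}$ and let $W_I=\sum_{i\in I}(X_i-\bar X_I)(X_i-\bar X_I)^\top$ be its scatter matrix. Put $\hat V=W_{[n]}/n$. The score of a partition $\mathcal I$ of $[n]$ is

$$
\mathcal D(\mathcal I)=-\frac12\sum_{I\in\mathcal I}\frac{|I|}{n}\ln\det\frac{\hat V+W_I}{|I|}+\sum_{I\in\mathcal I}\frac{|I|}{n}\ln\frac{|I|}{n}.
$$

(Every cluster is centred at its own mean, as in the proofs of Noble and Rajkowski.)

**Theorem 1.1.** *Let $\hat{\mathcal I}_n$ be any maximiser of $\mathcal D$ over all partitions of $[n]$ and let $N_k$ be its number of clusters of size $k$. With the constants $c_{d,k}\in(0,\infty)$ given by (2.3), the following hold as $n\to\infty$.*

*(a) With probability tending to one, all clusters but one have at most $d-1$ elements.*

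*(b) If $1\le k\le d-2$, then $N_k/(2\ln n)^{(d-1-k)/2}\to c_{d,k}$ in probability.*

*(c) If $d\ge2$, then $N_{d-1}$ converges in distribution to the Poisson law with mean $c_{d,d-1}$.*

Thus on the line the score gives the correct answer with probability tending to one. In the plane $|\hat{\mathcal I}_n|-1$ is asymptotically Poisson with mean $e^{-2}$. For $d\ge3$,

$$
\frac{|\hat{\mathcal I}_n|}{(\ln n)^{d/2-1}}\to\frac{1}{e^{1+d/2}\,\Gamma(d/2)}\quad\text{in probability.}
$$

Part (a) suggests that it is enough to forbid clusters with fewer than $d$ elements. This is false for $d\ge5$. Once small clusters are forbidden, distant outliers combine into larger, nearly flat ones. Let

$$
m_d=\left\lfloor\frac{(d+2)^2}{8}\right\rfloor .
$$

**Theorem 1.2.** *Fix $m\ge1$. Let $\pi_n$ be the probability that $\{[n]\}$ is the unique maximiser of $\mathcal D$ among the partitions whose clusters all have at least $m$ elements. Then*

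$$
\lim_{n\to\infty}\pi_n=\begin{cases}1&\text{if } m\ge m_d,\\ \exp(-e^{-2})&\text{if } d=2,\ m=1,\\ 0&\text{if } d\ge3,\ m<m_d.\end{cases}
$$

For $d=1,\dots,8$ we have $m_d=1,2,3,4,6,8,10,12$, and always $m_d\ge d$. The customary bound $m=d+1$ is therefore sufficient exactly when $d\le5$.

## 2 The gain of a cluster

### 2.1 Basic definitions

An invertible affine map of the data adds the same constant to all scores. We therefore assume that the $X_i$ have the standard Gaussian distribution $\gamma$, with density $\phi$.

**Notation.** We write *whp* for "with probability tending to one", and $n$ is always large. The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences. We write $s_\pm=\max(\pm s,0)$. Let

$$
\rho=\sqrt{2\ln n+d+2},\qquad a=e^{-1}(2\pi e)^{-d/2}.
$$

The *height* of $x\in\mathbb R^d$ is $t(x)=(\|x\|^2-\rho^2)/2$ and its *direction* is $z=\rho x/\|x\|$. If $dz$ is the surface measure on the sphere of radius $\rho$ (the counting measure when $d=1$), then

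$$
n\phi(x)\,dx=ae^{-t(x)}dx=\frac a\rho\Big(1+\frac{2t}{\rho^2}\Big)^{d/2-1}e^{-t}\,dt\,dz. \tag{2.1}
$$

In particular,

$$
c\rho^{d-2}e^{-s}\le n\gamma(t>s)\le C\rho^{d-2}e^{-s}\qquad\text{for }|s|\le\rho. \tag{2.2}
$$

**Definition.** Consider points $x_i$ of a Euclidean space with real marks $t_i$. The *gain* of a set $I$ of $k\ge1$ indices, whose points have scatter matrix $W_I$, is

$$
H(I)=\sum_{i\in I}t_i+\Big(1+\frac d2\Big)k\ln k-\frac k2\ln\det(\mathrm{Id}+W_I).
$$

A *packing* is a possibly empty family $\mathcal P$ of disjoint nonempty sets of indices, and $H(\mathcal P)=\sum_{I\in\mathcal P}H(I)$. The *margin* of $I$ is

$$
M(I)=H(I)-\max\{H(\mathcal P):\ \mathcal P\ne\{I\}\text{ is a packing of subsets of }I\}.
$$

For the sample we always take $x_i=X_i$ and $t_i=t(X_i)$. We shall see that $H(I)$ is then nearly the change in $n\mathcal D$ caused by splitting a small set $I$ off the giant cluster.

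The limiting constants are defined through points $u_1=0,u_2,\dots,u_k\in\mathbb R^{d-1}$ with free marks. With $\omega_d$ the area of the unit sphere in $\mathbb R^d$, let

$$
c_{d,k}=\frac{\omega_d\,a^k}{k!}\int_{(\mathbb R^{d-1})^{k-1}}\int_{\mathbb R^k}\mathbf 1\{M([k])>0\}\,e^{-t_1-\dots-t_k}\,dt\,du. \tag{2.3}
$$

### 2.2 Properties of the gain

**Property 1.** *There is $B=B(d)$ such that if $|I|<m_d$ and $M(I)\ge-1$, then $t_i\ge-B$ and $\|x_i-x_l\|\le B$ for all $i,l\in I$.*

*Proof.* Comparison with the packing formed by the singletons with positive marks gives $H(I)\ge\sum_{i\in I}(t_i)_+-1$. Hence, with $k=|I|$,

$$
\sum_{i\in I}(t_i)_-+\frac k2\ln\det(\mathrm{Id}+W_I)\le1+\Big(1+\frac d2\Big)k\ln k .
$$

It remains to note that $\det(\mathrm{Id}+W_I)\ge1+\operatorname{tr}W_I\ge1+\|x_i-x_l\|^2/2$. ∎

**Property 2.** *If $1\le k\le d-1$, then $0<c_{d,k}<\infty$, and the set of $(t,u)$ with $M([k])=0$ is Lebesgue null.*

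*Proof.* Finiteness follows from Property 1. If $u=0$ and all marks are positive, then $M([k])>0$ by strict superadditivity of $k\ln k$. By continuity, $c_{d,k}>0$.

Now fix a packing $\mathcal P\ne\{[k]\}$. The function $H([k])-H(\mathcal P)$ is real analytic in $(t,u)$ and positive at the points just described. Its zero set is therefore null. ∎

**Example 2.1.** For $k=1$ the margin is $t_1$, so $c_{d,1}=\omega_da=2^{1-d/2}e^{-1-d/2}/\Gamma(d/2)$. This gives the constants quoted after Theorem 1.1.

For $k=2$ the margin is $g-(t_1)_--(t_2)_-$, where $g=(d+2)\ln2-\ln(1+\|u_2\|^2/2)$. The inner integral in (2.3) equals $(1+g)e^g\mathbf 1\{g>0\}$. So in $\mathbb R^3$ the number of pairs is asymptotically Poisson with mean

$$
c_{3,2}=\frac{16}{\pi e^5}\Big(\ln32+\frac12\ln^232\Big)\approx0.325 .
$$

## 3 The derivation

For a packing $\mathcal P$ that does not cover $[n]$, let $\mathcal P^+$ be the partition obtained by adding the uncovered indices as one cluster. We deduce Theorem 1.1 from two propositions, which are proved in Section 3.2.

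**Proposition 3.1.** *Whp the following hold.*

*(a) Every partition $\mathcal I$ with $\mathcal D(\mathcal I)\ge\mathcal D(\{[n]\})$ equals $\mathcal P^+$ for a packing $\mathcal P$ covering at most $\rho^C$ indices.*

*(b) Every packing $\mathcal P$ covering at most $n^{1/10}$ indices satisfies*

$$
\big|n\mathcal D(\mathcal P^+)-n\mathcal D(\{[n]\})-H(\mathcal P)\big|\le n^{-1/3}.
$$

**Proposition 3.2.** *Whp $H(I)<-1$ for all $I\subset[n]$ with $m_d\le|I|\le n/2$.*

### 3.1 The Optimal Partition

We count small components of a geometric graph on the extreme observations. The moment method used for this is standard (Penrose, 2003). Poisson limits for such configurations in the tail of a distribution were developed by Owada and Adler (2017).

*Proof of Theorem 1.1.* Consider the graph on $\{i:t_i\ge-B\}$ in which $i$ and $l$ are adjacent when $\|X_i-X_l\|\le B$. Let $Y_l$ be the number of connected sets of $l$ vertices. By (2.1), the measure $n\gamma$ gives mass $O(\rho^{d-2})$ to $\{t\ge-B\}$, and mass $O(1/\rho)$ to its intersection with any ball of radius $B$. Summing over spanning trees, we get for each fixed $l$

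$$
\mathbb EY_l=O(\rho^{d-1-l}). \tag{3.1}
$$

*Part (a).* We work on the events of Propositions 3.1 and 3.2 and write $\hat{\mathcal I}_n=\hat{\mathcal P}^+$. Let $\delta_n=2n^{-1/3}$. No packing covering at most $n^{1/10}$ indices has gain greater than $H(\hat{\mathcal P})+\delta_n$. Hence every $I\in\hat{\mathcal P}$ satisfies $H(I)\ge M(I)\ge-\delta_n$. Proposition 3.2 gives $|I|<m_d$, so $I$ is a clique by Property 1. By (3.1), whp $Y_d=0$, and (a) follows.

*Parts (b) and (c).* Fix $1\le k\le d-1$. Let $Z$ count the $k$-sets with $M(I)>\delta_n$, and let $Z'$ count those with $M(I)\ge-\delta_n$. All these sets are cliques.

Suppose that a set $I$ counted by $Z$ is a whole component of the graph. The members of $\hat{\mathcal P}$ that meet $I$ are then contained in $I$. Unless $I\in\hat{\mathcal P}$, replacing them by $I$ would increase the gain by more than $\delta_n$. So $I\in\hat{\mathcal P}$. If $I$ is not a whole component, it lies in a connected $(k+1)$-set. Therefore whp

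$$
Z-(k+1)Y_{k+1}\le N_k\le Z'. \tag{3.2}
$$

We compute $\mathbb EZ$ and $\mathbb EZ'$ from (2.1). By rotation invariance we may fix the first direction $z_1$, which contributes the factor $\omega_d\rho^{d-1}$. By Property 1 the other directions are within $2B$ of $z_1$. We parametrise them by their projections $u_l$ on $z_1^\perp\cong\mathbb R^{d-1}$, so that $dz_l=(1+o(1))du_l$.

For fixed $(t,u)$ we have $x_l-x_1\to u_l$, so the margin converges to the margin in (2.3). The integrand is dominated by $C\prod_l(1+|t_l|)^de^{-t_l}\mathbf 1\{t_l\ge-B,\ \|u_l\|\le2B\}$. By Property 2 and dominated convergence, both $\mathbb EZ$ and $\mathbb EZ'$ equal $(c_{d,k}+o(1))\rho^{d-1-k}$. Since $Z\le Z'$, (3.1) and (3.2) give

$$
(N_k-Z)/\rho^{d-1-k}\to0\quad\text{in probability.}
$$

Margins of disjoint sets are independent, and the union of two intersecting cliques is connected. Thus

$$
\operatorname{Var}Z\le\mathbb EZ+C\sum_{k<l<2k}\mathbb EY_l=O(\rho^{d-1-k}),
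$$

and (b) follows from Chebyshev's inequality.

For $k=d-1$ consider the $r$-th factorial moment of $Z$. The $r$-tuples of disjoint sets contribute $(1+o(1))(\mathbb EZ)^r$. In any other tuple of distinct sets, merge the intersecting sets. This gives disjoint connected sets of size at least $d-1$, one of which has size at least $d$. By independence and (3.1), such tuples contribute $O(1/\rho)$. So the factorial moments tend to $c_{d,d-1}^{\,r}$, which proves (c). ∎

### 3.2 Auxiliary propositions

Let $b=3d+7$. By Chebyshev's inequality, the law of large numbers, and Markov's inequality with (2.2), the following hold whp. We assume them in all pathwise estimates below.

- **(E1)** $\|\sum_iX_i\|+\|\sum_i(X_iX_i^\top-\mathrm{Id})\|\le\sqrt n\ln n$.
- **(E2)** $\sum_i(1+\|X_i\|^2)^4\le Cn$.
- **(E3)** All heights $t_i$ are at most $d\ln\rho$, and at most $\rho^{b+d}$ of them exceed $-b\ln\rho$.

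For $I\subset[n]$ with $|I|=k$ let

$$
G(I)=k\ln\frac kn-\frac k2\ln\det\frac{\hat V+W_I}{k}+\frac12\sum_{i\in I}(\|X_i\|^2-d).
$$

The difference $n\mathcal D(\mathcal I)-\sum_{I\in\mathcal I}G(I)$ does not depend on $\mathcal I$. By (E1), $\|\hat V-\mathrm{Id}\|\le2n^{-1/2}\ln n$. So $\hat V+W_I$ lies between the two matrices $(1\pm2n^{-1/2}\ln n)(\mathrm{Id}+W_I)$ in the Löwner order, and

$$
|G(I)-k-H(I)|\le Ckn^{-1/2}\ln n. \tag{3.3}
$$

We first treat the giant cluster.

**Lemma 3.3.** *There is $\varepsilon=\varepsilon(d)\in(0,1/2)$ such that whp $G([n])\ge-C\ln^2n$ and, uniformly over $J\subset[n]$ with $|J|=n-r$,*

*(a) $G(J)\le C\ln^2n$ if $r\le\varepsilon n$;*

*(b) $G(J)=G([n])-r+o(n^{-1/3})$ if $r\le n^{1/10}$.*

*Proof.* Let $k=n-r$, $\xi=\bar X_J$, $A=k^{-1}\sum_{i\in J}(X_iX_i^\top-\mathrm{Id})$ and $\beta=\|\xi\|+\|A\|$. By (E1), (E2) and Hölder's inequality applied to the $r$ omitted terms,

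$$
\beta\le Cn^{-1/2}\ln n+C(r/n)^{3/4}.
$$

We have $(\hat V+W_J)/k=\mathrm{Id}+A-\xi\xi^\top+\hat V/k$. For small $\varepsilon$, the Taylor expansion of $\ln\det$ gives

$$
G(J)=k\ln\frac kn-\frac12\operatorname{tr}\hat V+\frac k2\|\xi\|^2+\frac k4\operatorname{tr}A^2+O(n\beta^3+\beta+n^{-1}). \tag{3.4}
$$

Taking $r=0$ proves the lower bound for $G([n])$. For $r\le\varepsilon n$ we have $k\ln(k/n)\le-r/2$ and $n\beta^2\le C\ln^2n+C\sqrt\varepsilon\,r$. This proves (a) if $\varepsilon$ is small enough.

Let $r\le n^{1/10}$. Then $\beta=O(n^{-1/2}\ln n)$. By (E3), $\xi$ and $A$ differ from their values for $J=[n]$ by $O(rn^{-1}\ln n)$. Subtracting the two instances of (3.4) gives

$$
G(J)-G([n])=-r+O\big(r^2/n+rn^{-1/2}\ln^2n+n^{-1/2}\ln^3n\big),
$$

and (b) follows. ∎

For clusters of intermediate size we use the fact that a proper piece of a Gaussian distribution is never close to being Gaussian. The next lemma expresses this uniformly in the mass of the piece. Let $\phi_{\mu,\Sigma}$ be the density of $\mathcal N(\mu,\Sigma)$.

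**Lemma 3.4.** *There is $c_0=c_0(d)\in(0,1)$ such that for all $p\in(0,1-\varepsilon]$, all $\mu$ and all positive definite $\Sigma$, the function $\ell=\ln(p\phi_{\mu,\Sigma}/\phi)$ satisfies*

$$
\int(1+\ell)_+\,d\gamma\le(1-c_0)p.
$$

*Proof.* The integral equals $p\,\mathbb E\psi(Q(X_1))$, where $\psi(s)=(1+s)_+e^{-s}$ and

$$
Q(y)=\ell(\mu+\Sigma^{1/2}y)=\ln p-\tfrac12\ln\det\Sigma+\tfrac12\|\mu\|^2+\langle\Sigma^{1/2}\mu,y\rangle+\tfrac12y^\top(\Sigma-\mathrm{Id})y .
$$

We have $\psi\le1$, and $\psi$ is bounded away from $1$ outside every neighbourhood of $0$. If the lemma fails, then $Q(X_1)\to0$ in probability along some sequence of parameters.

The coefficients of $Q$ must then tend to zero. Otherwise, dividing by their norm and passing to a subsequence, we would obtain a nonzero polynomial vanishing almost everywhere. Hence $\Sigma\to\mathrm{Id}$, then $\mu\to0$, and finally $p\to1$. This is a contradiction. ∎

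We need the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1, combined with Sauer's lemma). Let $P_N$ be the empirical measure of $N$ independent draws from $P$. With probability at least $1-\delta$, all sets $A$ in a class of VC dimension $v$ satisfy

$$
P_N(A)-P(A)\le2\sqrt{P_N(A)\,\frac{v\ln(2N+1)+\ln(4/\delta)}{N}}. \tag{3.5}
$$

The sets $\{q>0\}$, with $q$ a polynomial of degree at most two, form a class with $v\le\binom{d+2}2$.

**Lemma 3.5.** *Whp $G(I)\le-c|I|$ for all $I$ with $\ln^3\rho\le|I|\le(1-\varepsilon)n$.*

*Proof.* Let $(T,L)$ be either $(\mathbb R^d,\ln n)$ or $(\{t>-b\ln\rho\},\ln\rho)$. In both cases $n\gamma(T)\to\infty$ and $\ln(n\gamma(T))\le CL$. The number $N$ of observations in $T$ satisfies $N/(n\gamma(T))\to1$ in probability.

Condition on $N$ and apply (3.5) to $\gamma(\cdot\mid T)$ with $\delta=1/N$. Bound the square root by a small multiple of $P_N(A)$ plus $CL/N$. It follows that whp, for both choices of $(T,L)$ and all $q$ of degree at most two,

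$$
\#\{i:X_i\in T,\ q(X_i)>0\}\le(1+c_0)\,n\gamma(q>0)+CL. \tag{3.6}
$$

For any nonempty $I$ with $|I|=k$, define $\ell$ using $p=k/n$, $\mu=\bar X_I$ and $\Sigma=(\hat V+W_I)/k$. Since $\operatorname{tr}(\Sigma^{-1}W_I)\le kd$ and $\Sigma\succeq\mathrm{Id}/(2k)$,

$$
G(I)\le\sum_{i\in I}\ell(X_i),\qquad \ell(x)\le t(x)+\Big(1+\frac d2\Big)\ln(2ek). \tag{3.7}
$$

In particular,

$$
\ell(x)\le t(x)+b\ln\rho-1\qquad\text{if }k\le\rho^6. \tag{3.8}
$$

Now let $k$ be in the range of the lemma. Use the first pair $(T,L)$ if $k>\rho^6$ and the second otherwise. In either case $\{\ell>-1\}\subset T$, $\max_i\ell(X_i)\le CL$ and $k\ge L^3$. By (3.6) and Lemma 3.4,

$$
\begin{aligned}
G(I)&\le-k+\sum_{i=1}^n(1+\ell(X_i))_+=-k+\int_{-1}^{CL}\#\{i:\ell(X_i)>s\}\,ds\\
&\le-k+(1+c_0)(1-c_0)k+CL^2\le-c_0^2k/2 .
\end{aligned}
$$

This proves the lemma. ∎

*Proof of Proposition 3.1.* Part (b) follows from (3.3) and Lemma 3.3(b).

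For (a), let $r$ be the number of indices lying in clusters of $\mathcal I$ of size at most $(1-\varepsilon)n$. By (3.7) and (3.8), a cluster of size less than $\ln^3\rho$ satisfies

$$
G(I)\le-|I|+\sum_{i\in I}(t_i+b\ln\rho)_+ .
$$

By (E3), the last sum taken over all $i\in[n]$ is at most $\rho^C$. At most one cluster is larger than $(1-\varepsilon)n$. Lemmas 3.3 and 3.5 therefore give

$$
-C\ln^2n\le G([n])\le\sum_{I\in\mathcal I}G(I)\le-cr+\rho^C+C\ln^2n .
$$

Hence $r\le\rho^C$, and the remaining indices form a single cluster. ∎

The threshold $m_d$ comes from a volume estimate. Let

$$
j=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad \kappa=d-1+\frac{j(d-2-j)}2 .
$$

Then $2\kappa+2=(j+2)(d-j)=\lfloor(d+2)^2/4\rfloor$, so $m_d=\lfloor\kappa\rfloor+1$.

**Lemma 3.6.** *Let $\Lambda=\ln^5\rho$ and $S=\{y:|t(y)|\le\Lambda\}$. Write $W(x)$ for the scatter matrix of $x=(x_1,\dots,x_k)$. If $m_d\le k\le\Lambda$, then*

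$$
\int_{S^k}\det(\mathrm{Id}+W(x))^{-k/2}\,dx\le\Lambda^{Ck}\rho^{\kappa-k}.
$$

*Proof.* Let $s_1\ge\dots\ge s_d\ge1$ be powers of two. Let $E_s$ consist of those $x\in S^k$ for which the $i$-th largest eigenvalue of $\mathrm{Id}+W(x)$ lies in $[s_i^2,4s_i^2)$ for every $i$. The eigenvalues are at most $Ck\rho^2$, so at most $\Lambda^C$ of these sets are nonempty. On $E_s$ the integrand is at most $\prod_is_i^{-k}$.

*Step 1: fixing the axes.* We denote coordinates by superscripts. Let

$$
E_s'=\{x\in E_s:\ |x_l^{(i)}-x_{l'}^{(i)}|\le4ds_i\text{ for all }i,l,l'\}.
$$

In the principal axes of a configuration $x\in E_s$, the $i$-th coordinates of its points differ by at most $4s_i$. A further rotation $U$ leaves it in $E_s'$ provided that $|U_{ih}|\le s_i/s_h$ for all $i>h$. (For $i\le h$ this inequality is automatic.)

The entries below the diagonal are local coordinates on the orthogonal group near the identity. So such rotations have Haar measure at least $c\prod_{i>h}s_i/s_h$. As $E_s$ is invariant under the orthogonal group, Fubini's theorem gives

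$$
\operatorname{vol}(E_s)\le C\prod_{i=1}^ds_i^{d+1-2i}\,\operatorname{vol}(E_s'). \tag{3.9}
$$

*Step 2: curvature.* For $y\in S$ let $f(y)=\max_is_i|y^{(i)}|$. Then $f(y)\ge\rho/(2\sqrt d)$. Split $E_s'$ according to the index minimising $f(x_l)$ and the power of two $\sigma$ with $\sigma\le\min_lf(x_l)<2\sigma$. There are at most $\Lambda^C$ nonempty pieces, and $\sigma\ge c\rho$ in each.

Fix a nonempty piece, and suppose that the minimising index is $1$. On this piece

$$
\tfrac12\|x_l-x_1\|^2=t(x_l)-t(x_1)-\langle x_1,x_l-x_1\rangle\le2\Lambda+8d^2\sigma\le C\sigma .
$$

Consequently

$$
s_1^2\le1+\operatorname{tr}W(x)\le C\Lambda\sigma. \tag{3.10}
$$

*Step 3: the volume of a piece.* Since $\partial_it(y)=y^{(i)}$, a line parallel to the $i$-th axis meets $S\cap\{|y^{(i)}|\ge h\}$ in a set of length at most $4\Lambda/h$. We use this twice.

Let $h_i=\min(\rho,\sigma/s_i)$. Then $|x_1^{(i)}|\le2h_i$ for all $i$. Some coordinate of $x_1$ has modulus at least $\rho/(2\sqrt d)$, and for this coordinate $h_i\ge c\rho$. Hence $x_1$ ranges over a set of volume at most $C\Lambda\rho^{-2}\prod_ih_i$.

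Given $x_1$, every other point lies in $S$ and in a box with sides $8ds_i$. It also satisfies $|x_l^{(i)}|\ge\sigma/s_i$ for some $i$. Hence it ranges over a set of volume at most $C\Lambda\sigma^{-1}\prod_is_i$.

*Step 4: collecting the powers.* Including the factor from (3.9) and the bound on the integrand, one piece contributes at most

$$
\Lambda^{Ck}\rho^{-2}\sigma^{1-k}\prod_{i=1}^ds_i^{d-2i}h_i .
$$

For $i>j$ we have $d-2i\le0$, so $s_i^{d-2i}h_i\le\rho$. For $i\le j$, (3.10) gives

$$
s_i^{d-2i}h_i\le\sigma s_i^{d-1-2i}\le\Lambda^C\sigma^{1+(d-1-2i)/2}.
$$

Since $\sum_{i\le j}(d-1-2i)=j(d-2-j)$, the contribution is at most

$$
\Lambda^{Ck}\rho^{d-2-j}\sigma^{\kappa-k-(d-2-j)} .
$$

The exponent of $\sigma$ is not positive. Indeed, $d-2-j\ge0$ for $d\ge2$, and for $d=1$ the exponent is $1-k$. The lemma now follows from $\sigma\ge c\rho$. ∎

*Proof of Proposition 3.2.* For $|I|\ge\ln^3\rho$ the claim follows from Lemma 3.5 and (3.3).

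Let $m_d\le k<\ln^3\rho$. If $|I|=k$ and $H(I)\ge-1$, then by (E3) every $i\in I$ satisfies

$$
d\ln\rho\ge t_i\ge-1-kd\ln\rho-(1+d/2)k\ln k\ge-\Lambda .
$$

So all points of $I$ lie in $S$. By (2.1) and the inequality $\mathbf 1\{H\ge-1\}\le e^{H+1}$, the expected number of $k$-sets in $S$ with $H\ge-1$ is at most

$$
e\,a^kk^{(1+d/2)k}\int_{S^k}\det(\mathrm{Id}+W(x))^{-k/2}dx\le\Lambda^{Ck}\rho^{\kappa-k}.
$$

For $k\ge m_d$ we have $k-\kappa\ge ck$. The sum of these bounds is therefore at most $\sum_{k\ge1}(\Lambda^C\rho^{-c})^k$, which tends to zero. ∎

## 4 Constrained maximisation

We now show that the bound $m_d$ in Proposition 3.2 cannot be lowered. The extremal clusters are flat pieces tangent to the sphere of radius $\rho$. They have $j$ sides of order $\sqrt\rho$, and their other sides are bounded.

**Proposition 4.1.** *If $d\ge3$, then whp there is a set $I$ with $|I|=m_d-1$ and $H(I)\ge1$.*

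*Proof.* Let $k=m_d-1=\lfloor\kappa\rfloor$, so that $k\ge j+1\ge2$. Put $\tau=\frac j2\ln\rho$ and $w=\ln\ln\rho$. We call $k$ points, with directions $z_l$ and heights $t_l$, *good* if

1. $\|z_l-z_{l'}\|\le\sqrt\rho$ for all $l,l'$;
2. every $z_l$ is within distance $C_0$ of the affine hull of any $j+1$ of the directions;
3. $|t_l-\tau|\le w$ for all $l$, and $C_1\le\sum_l(t_l-\tau)\le C_1+1$.

The constants $C_0$ and $C_1$ depend only on $d$ and are chosen below, in this order. Let $Z$ be the number of good $k$-sets in the sample.

*The directions.* Fix $z_1$. Take $v_1=0$, then $v_2,\dots,v_{j+1}\in z_1^\perp$, and then $v_{j+2},\dots,v_k$ in $F=\operatorname{span}(v_2,\dots,v_{j+1})$. We require that all norms be at most $\sqrt\rho/5$ and that any $j+1$ of these points span a simplex of $j$-volume at least $\eta\rho^{j/2}$. Almost every choice is in general position. So by scaling, for a small constant $\eta>0$ the admissible choices have measure at least $c\rho^{j(d-1)/2+(k-j-1)j/2}$.

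Put $u_l=v_l$ for $l\le j+1$. For the other $l$, let $u_l-v_l$ range over the unit ball of $z_1^\perp\cap F^\perp$. Set

$$
z_l=u_l+z_1\sqrt{1-\|u_l\|^2/\rho^2}.
$$

Then $dz_l\ge du_l$ and $\|z_l-z_1-v_l\|\le2$, so condition 1 holds. The barycentric coordinates of $v_l$ with respect to any $j+1$ of the $v$'s are, up to sign, ratios of simplex volumes. They are therefore at most $1/\eta$ in modulus, and condition 2 holds with $C_0=2+2(j+1)/\eta$.

*The gain.* Consider a good set. Each of its points is within distance $1$ of its direction. Take an orthonormal basis whose first $j$ vectors are parallel to a $j$-dimensional affine space containing $z_1,\dots,z_{j+1}$. In this basis the first $j$ diagonal entries of $\mathrm{Id}+W_I$ are $O(\rho)$ and the others are $O(1)$. Hadamard's inequality gives $\det(\mathrm{Id}+W_I)\le C\rho^j$, so

$$
H(I)\ge k\tau+C_1-\frac k2\ln(C\rho^j)=C_1-\frac k2\ln C .
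$$

We choose $C_1$ so that this is at least $1$. It remains to show that $Z>0$ whp.

*The first moment.* The heights satisfying condition 3 form a set of volume at least $cw^{k-1}$, on which $e^{-\sum t_l}\ge c\rho^{-kj/2}$. By (2.1),

$$
\mathbb EZ\ge c\,\rho^{d-1}\,\rho^{j(d-1)/2+(k-j-1)j/2}\,\rho^{-k-kj/2}\,w^{k-1}=c\rho^{\kappa-k}w^{k-1}. \tag{4.1}
$$

This tends to infinity, also in the critical case $k=\kappa$.

*The second moment.* Reveal the points of a good set one at a time. For $2\le l\le j+1$, the direction $z_l$ lies in a cap of area $O(\rho^{(d-1)/2})$. For $l\ge j+2$, it also lies within $C_0$ of a known affine space of dimension at most $j$. Projecting on $z_1^\perp$ shows that the available area is then $O(\rho^{j/2})$. By (2.1), each height contributes a factor of at most $\rho^{-1-j/2+o(1)}$.

Thus for $l\ge2$ the $l$-th point ranges over a set of $n\gamma$-measure at most $\rho^{\alpha_l+o(1)}$, where

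$$
\alpha_l=\frac{d-3-j}2\quad(2\le l\le j+1),\qquad \alpha_l=-1\quad(l\ge j+2).
$$

Put $\alpha_1=d-2-j/2$ and $\theta_l=\alpha_1+\dots+\alpha_l$. Then $\theta_l=\kappa-l$ for $l\ge j+1$.

We claim that $\theta_l\ge1/2$ for $1\le l<k$. If $d=3$, then $k=2$ and $\theta_1=1/2$. If $d\ge4$, then $\alpha_1\ge1/2$ and $\alpha_2,\dots,\alpha_{j+1}\ge0$, while $\theta_l=\kappa-l\ge1$ for $j+1\le l<k$.

Given the points of one good set, the expected number of good sets sharing exactly $l$ indices with it is at most $\rho^{\theta_k-\theta_l+o(1)}$. Disjoint sets are independent, and $\mathbb EZ\ge c\rho^{\theta_k}$ by (4.1). Hence

$$
\mathbb P(Z=0)\le\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac1{\mathbb EZ}+\sum_{l=1}^{k-1}\rho^{-\theta_l+o(1)}\to0 .
$$

This completes the proof. ∎

*Proof of Theorem 1.2.* Let $m\ge m_d$ and work on the events of Propositions 3.1 and 3.2. An admissible partition other than $\{[n]\}$ that scores at least as well as $\{[n]\}$ would equal $\mathcal P^+$, with $\mathcal P$ nonempty and $H(\mathcal P)\ge-n^{-1/3}$. But every member of $\mathcal P$ has gain below $-1$. So no such partition exists, and $\pi_n\to1$.

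If $d\ge3$ and $m<m_d$, take $I$ from Proposition 4.1. The partition $\{I,[n]\setminus I\}$ is admissible and, by Proposition 3.1(b), whp scores higher than $\{[n]\}$.

If $d=2$ and $m=1$, apply Theorem 1.1 to a maximiser chosen to differ from $\{[n]\}$ whenever possible, and use $c_{2,1}=e^{-2}$. ∎

## 5 Discussion

We have determined the asymptotic form of the partition that the Noble–Rajkowski score selects for a Gaussian sample. The results give two ways of recovering the single cluster. One can maximise freely and then disregard clusters with fewer than $d$ points, or one can forbid clusters with fewer than $\lfloor(d+2)^2/8\rfloor$ points in advance. Neither threshold can be lowered. The second guarantee is uniform over partitions, so it also covers any data-dependent list of admissible candidates that contains $\{[n]\}$, such as the admissible cuts of a dendrogram.

The effective large parameter is $\sqrt{\ln n}$, so convergence is slow, and we make no claim about accuracy for moderate samples. We have also not treated mixtures of several Gaussians. There $\hat V$ no longer matches the covariance of a component, and it would be interesting to know how the thresholds change.

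## References

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 323–375.

Gallegos, M. T. and Ritter, G. (2010). Using combinatorial optimization in model-based trimmed clustering with cardinality constraints. *Computational Statistics & Data Analysis* 54, 637–654.

Gallegos, M. T. and Ritter, G. (2013). Strong consistency of $k$-parameters clustering. *Journal of Multivariate Analysis* 117, 14–31.

Miller, J. W. and Harrison, M. T. (2013). A simple example of Dirichlet process mixture inconsistency for the number of components. *Advances in Neural Information Processing Systems* 26.

Mozeika, A. and Coolen, A. C. C. (2018). Mean-field theory of Bayesian clustering. arXiv:1709.01632.

Noble, J. and Rajkowski, Ł. (2019). A score function for Bayesian cluster analysis. arXiv:1905.10209.

Owada, T. and Adler, R. J. (2017). Limit theorems for point processes under geometric constraints (and topological crackle). *Annals of Probability* 45, 2004–2055.

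Penrose, M. (2003). *Random Geometric Graphs*. Oxford University Press.

Rajkowski, Ł. (2019). Analysis of the maximal a posteriori partition in the Gaussian Dirichlet process mixture model. *Bayesian Analysis* 14, 477–494.

Symons, M. J. (1981). Clustering criteria and multivariate normal mixtures. *Biometrics* 37, 35–43.

Tabor, J. and Spurek, P. (2014). Cross-entropy clustering. *Pattern Recognition* 47, 3046–3059.
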